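# When Is Linearization Complete? A Spectral Criterion for Counting Loops

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linearization is a transformation of constrained Horn clauses that lets a linear arithmetic solver verify programs with nonlinear behaviour, such as the Fibonacci loop. We determine exactly when it is complete for *counting loops*, which apply a fixed integer affine map $n$ times to an affinely initialized state. The properties we consider are arbitrary Presburger constraints on the inputs and final states of finitely many runs, and solutions are Presburger formulas.

Linearization proves every true property of such a loop if and only if three conditions hold. The inputs that initialize the state enter it with bounded coefficients; the polynomial part of the state is at most linear; and the remaining characteristic roots are simple and, up to roots of unity, conjugate to a root of a single Perron number. A variant that runs copies of the loop at different fixed paces is complete when several powers of one Perron number occur. For every other counting loop, some true property cannot be proved by any sequence of unfold/fold transformations followed by linear arithmetic solving, even if atoms may be duplicated and proved goals reused as lemmas. The criterion is decidable.

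*Keywords:* Program verification, Horn clauses, Program transformation, Completeness, Linear recurrences.

## 1 Introduction

A common way to verify a program is to encode its correctness as a set of constrained Horn clauses (CHC's), and then ask a solver for a model defined by formulas of linear arithmetic (*LA*). Such a model need not exist when the program is correct. De Angelis, Fioravanti, Pettorossi and Proietti (2015) showed that it is already missing when the Fibonacci loop is checked against the Fibonacci recurrence. They also found a remedy. Their *linearization* runs several copies of the program in lockstep, and an *LA* invariant may relate the copies even though none describes a single copy well enough.

Their work leaves open how far the remedy goes. They prove that linearization never destroys solvability and sometimes creates it. They close by asking for general criteria that identify the classes of clauses for which satisfiability implies solvability.

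In this paper we give such criteria for the clauses that express relational properties of counting loops with affine bodies. We do so before linearization, after linearization, and after arbitrary unfold/fold transformations. In each case the answer can be read off the eigenvalues of the loop.

First, we prove a limitation of unfold/fold transformations as a whole. For example, the loop that computes $2^n$ and $3^n$ satisfies $|2^n-3^h|>n$ for all large $n$ and all $h\le n$, but no choice of definitions, unfoldings and foldings makes this fact *LA*-solvable. The argument does not rely on undecidability. We construct a nonstandard run that violates the property and that no transformation can rule out.

Then, we prove that in all the cases that escape this limitation and the one imposed by undecidability, a single transformation, chosen independently of the property, is complete. For the Fibonacci, Lucas, Padovan, Perrin and Hanoi recurrences, it is linearization itself.

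Section 2 gives the definitions and the main theorem. Section 3 contains the negative results and Section 4 the positive ones. Section 5 applies the criterion, and Section 6 discusses related work. The longer proofs are in the Appendix.

## 2 Counting Loops and Relational Goals

### 2.1 Encoding Loops into Constrained Horn Clauses

A *constraint* is a first order formula over $(\mathbb Z,0,1,+,<)$, or equivalently, a Boolean combination of linear inequalities and congruences. Congruences are thus available, as they are in the solutions of De Angelis et al. (2018). An *LA-solution* of a set of CHC's assigns a constraint to each predicate so that all clauses become true. A set that has one is *LA-solvable*. Terms used as arguments of atoms abbreviate fresh variables and equalities.

A *counting loop* $L$ is given by integer matrices $A,B$ and a vector $b\in\mathbb Z^d$. On inputs $n\ge0$ and $p$ it executes

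```
x = b + B*p;  while (n>0) { x = A*x;  n = n-1 }
```

Affine updates are obtained by keeping one coordinate equal to 1. We write $x_t(p)=A^t(b+Bp)$ and $x_t=x_t(0)$. The loop is encoded by the following set $\mathit{Cls}(L)$ of clauses:

- E1. $r(N,P,Y)\leftarrow N\ge0,\ \mathit{loop}(N,b+BP,Y)$
- E2. $\mathit{loop}(N,X,Y)\leftarrow N\le0,\ Y=X$
- E3. $\mathit{loop}(N,X,Y)\leftarrow N\ge1,\ \mathit{loop}(N-1,AX,Y)$

A *relational goal* is a clause
$$G:\quad \mathit{false}\leftarrow c,\ r(N_1,P_1,Y_1),\dots,r(N_k,P_k,Y_k)$$
where $c$ is any constraint on the displayed variables. It may, for instance, use an output of one run as the iteration count of another. The goal is *valid* if $\mathit{Cls}(L)\cup\{G\}$ is satisfiable, that is, if $c$ is false whenever $N_i\ge0$ and $Y_i=x_{N_i}(P_i)$ for all $i$. When we speak of solving, transforming or proving $G$, we mean the set $\mathit{Cls}(L)\cup\{G\}$.

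### 2.2 Transformational Proofs

A *transformation sequence* $S_0,\dots,S_n$ applies the following standard rules (Etalle and Gabbrielli 1996; De Angelis et al. 2018).

- *Definition* adds a clause $\mathit{newp}(X)\leftarrow c,Q$, where *newp* is fresh and $Q$ is a nonempty conjunction of atoms whose predicates occur in $S_0$.
- *Unfolding* replaces a clause by its resolvents, on one body atom, with the current clauses.
- *Folding* replaces an instance of the body of a definition by the corresponding instance of its head, under the usual restriction on local variables.
- *Constraint replacement* replaces clauses $H\leftarrow c_i,Q$ by clauses $H\leftarrow c'_j,Q$, if $\bigvee c_i$ and $\bigvee c'_j$ are equivalent once their local variables are existentially quantified.

Every definition must itself be unfolded at some step.

A set $S$ has a *transformational proof* if it is *LA*-solvable or, inductively, if a set with a transformational proof is obtained from $S$ in one of three ways:

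- (T1) by a transformation sequence;
- (T2) by repeating or deleting atoms in clause bodies;
- (T3) by adding $\neg c\vartheta$ to a body that contains $Q\vartheta$, where the *lemma* $\mathit{false}\leftarrow c,Q$, together with the definite clauses of $S$, has a transformational proof.

Sets with a transformational proof are satisfiable, and they can be recursively enumerated.

We use one particular strategy. Let $J$ be a finite nonempty set of positive integers, called *paces*. The strategy $\mathrm{LIN}_J$ proceeds as follows.

1. Replace each atom of $G$ by one copy for each pace, and unfold all copies using E1.
2. For each nonempty set $I$ of copies, define $\mathit{new}_I$ as the conjunction of their *loop* atoms, with distinct variables.
3. In each definition, unfold every copy of pace $j$ for $j$ times, or until it exits through E2.
4. Fold the remaining conjunctions, both in these clauses and in the goal.

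Read from head to body, a resulting clause executes one *round* of all the surviving copies. Linearization is $\mathrm{LIN}=\mathrm{LIN}_{\{1\}}$. Its original formulation also identifies repeated arguments and drops unused ones. Solutions carry over to that form by substitution and projection.

### 2.3 The Criterion

Let $m$ be the *minimal polynomial of* $b$, that is, the monic polynomial of least degree with $m(A)b=0$. A root of $m$ is *proper* if it is neither zero nor a root of unity. A *Perron number* is a real algebraic integer $\beta>1$ whose other conjugates have modulus less than $\beta$. Every positive power of $\beta$ is then a Perron number and generates $\mathbb Q(\beta)$.

**Definition 1 (Perron Loop).** $L$ is a *Perron loop* if:

- (a) the set $\{A^tB\mid t\ge0\}$ is finite;
- (b) in $m$, roots of unity have multiplicity at most 2, and proper roots are simple;
- (c) there are $q\ge1$ and a Perron number $\beta$ such that, for every proper root $\lambda$, the number $\lambda^q$ is conjugate to $\beta^a$ for some integer $a\ge1$, called the *rate* of $\lambda$.

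A Perron loop is *uniform* if all its proper roots have the same rate.

**Example 1 (Fibonacci Numbers).** The body `t=u; u=u+v; v=t`, started from `u=1, v=0, t=0`, has $B=0$ and $m=z^2-z-1$. It is a uniform Perron loop.

**Theorem 1 (Classification).** *Let $L$ be a counting loop.*

1. *Every valid relational goal is LA-solvable iff $L$ is a Perron loop without proper roots.*
2. *Every valid relational goal is LA-solvable after* LIN *iff $L$ is a uniform Perron loop.*
3. *Every valid relational goal has a transformational proof iff $L$ is a Perron loop. In that case there is a set $J$, depending only on $L$, such that every valid relational goal is LA-solvable after $\mathrm{LIN}_J$.*

Theorem 1 is the conjunction of Theorems 2–6 below.

## 3 A Limitation of Unfold/Fold Transformations

Some loops are beyond every sound effective method.

**Theorem 2.** *If condition (a) fails, or some root of unity has multiplicity at least 3 in $m$, then the valid relational goals are not recursively enumerable. Hence one of them has no transformational proof.*

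The other cases need a different argument. Fix a nonprincipal ultrapower ${}^*\mathbb Z$ of $\mathbb Z$ over $\mathbb N$. A set or function is *internal* if it is an ultraproduct of ordinary ones. Every nonempty internal subset of ${}^*\mathbb N$ has a least element.

**Definition 2 (Phantom Run).** A *phantom run* consists of an interval $T=[0,N]$ of ${}^*\mathbb Z$, an elementary extension $\mathbb G$ of $({}^*\mathbb Z,0,1,+,<)$, and vectors $X_t\in\mathbb G^d$ for $t\in T$, such that:

- $X_0=b$, and $X_{t+1}=AX_t$ for $t<N$;
- for every constraint $\varphi$, the set $\{\bar t\in T^k\mid\mathbb G\models\varphi(\bar t,X_{\bar t})\}$ is internal.

The run *violates* $G$ if $c$ holds for some $N_i\in T$, with $P_i=0$ and $Y_i=X_{N_i}$.

**Theorem 3.** *A relational goal violated by a phantom run has no transformational proof.*

*Proof.* We adapt the weight argument of Tamaki and Sato (1984). Treat *false* as a nullary predicate. An *annotation* gives each predicate $\mathsf p$ a constraint $\varphi_{\mathsf p}$ and an internal function $\omega_{\mathsf p}$ from tuples of positions to ${}^*\mathbb N$. For $w$ in $\mathbb G$, a tuple $\bar t$ is a *witness* of $\mathsf p(w)$, of *weight* $\omega_{\mathsf p}(\bar t)$, if $\mathbb G\models\varphi_{\mathsf p}(w,\bar t,X_{\bar t})$. The annotation *supports* a set $S$ if *false* has a witness and:

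(†) every atom with a witness of weight $\omega$ is the head of an instance of a clause of $S$ whose constraint is true and whose body atoms have witnesses of total weight less than $\omega$.

The initial set is supported as follows.

- For $t\le n$, the atom $\mathit{loop}(n-t,X_t,X_n)$ has witness $(t,n)$, of weight $n-t+1$.
- The atom $r(n,0,X_n)$ has witness $n$, of weight $n+2$.
- Each violating tuple $\bar n$ is a witness of *false*, of weight $1+\sum(n_i+2)$.

We show, by induction on proofs, that no supported set has a transformational proof.

Suppose that a supported set has an *LA*-solution $\Sigma$. For each $\mathsf p$, the set of tuples that witness some atom $\mathsf p(w)$ falsified by $\Sigma$ is internal, because it is defined by the constraint $\exists w\,(\varphi_{\mathsf p}\wedge\neg\Sigma(\mathsf p(w)))$. For *false* this set is nonempty. Choose such a witness of least weight. The body atoms given by (†) satisfy $\Sigma$, and the head does not. So $\Sigma$ falsifies a clause in $\mathbb G$, and hence in $\mathbb Z$, a contradiction.

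(T1) When $\mathit{newp}(X)\leftarrow c,Q$ is introduced, let the witnesses of $\mathit{newp}(w)$ be the concatenations of witnesses for $Q$, in any instance with $X=w$ and $c$ true. Weights are added. We maintain (†), with "at most $\omega$" for predicates whose definition has not yet been unfolded.

Folding preserves total weights. Constraint replacement is valid in $\mathbb G$. Unfolding replaces a body atom by the body given by (†), and so does not increase the total weight. When a definition is unfolded, we use that definition as the clause for all atoms of its predicate. The unfolded atom has a predicate of $S_0$, so the inequality becomes strict. Hence (†) holds at the end of the sequence.

(T2) Replace every weight $\omega$ by $C^\omega$, where the integer $C\ge2$ exceeds the length of all the new bodies.

(T3) Suppose that an instance of $c,Q$ had a true constraint and witnessed atoms. Redefining the witnesses of *false* accordingly, we would support the lemma together with the definite clauses, contrary to the induction hypothesis. So $\neg c\vartheta$ holds in all the instances used in (†). □

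We build phantom runs from ordinary runs that contain one fault. An *error* is a sequence $e_t\in\mathbb Z^d$, for $0\le g_0\le t\le N$, with $e_{t+1}=Ae_t$. For $g_0\le g<N$, the run *with a fault at $g$* is
$$X^g_t=x_t\quad(t\le g),\qquad X^g_t=x_t+e_t\quad(g<t\le N).$$
A *test* is an expression $f_1(X_{t_1})+\dots+f_k(X_{t_k})+f_0(\bar t)$ with integer coefficients, where $f_1,\dots,f_k$ are linear and $f_0$ is affine.

**Lemma 1 (Movable Faults).** *Suppose that for every finite set $\Phi$ of tests and every $M\ge1$ there are $N$, $W$, an error with entries divisible by $M$, and fault positions $g_1,\dots,g_M$ at mutual distance more than $2W$, such that:*

- *(F1) all the runs $X^{g_j}$ violate $G$, at the same tuple of positions;*
- *(F2) for any two fault positions $g,g'$, each test in $\Phi$ has the same sign on $X^g$ and $X^{g'}$ whenever all of $t_1,\dots,t_k\in[0,N]$ are at distance more than $W$ from $g$ and $g'$.*

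*Then some phantom run violates $G$.*

For the loop computing $(2^t,3^t)$ the idea is to choose $2^N/3^h$ very close to 1. A small fault in the first coordinate then brings the two values within $N$ of each other. Tests can see this coincidence, but they cannot tell where the fault occurred. The general result is the following.

**Theorem 4.** *If condition (c) fails, or $m$ has a multiple proper root, then some valid relational goal is violated by a phantom run.*

## 4 Completeness of Linearization

### 4.1 Pair Invariants

Let $\beta$ be a Perron number and $K=\mathbb Q(\beta)\subset\mathbb R$. We represent elements of $\mathbb Z[\beta]$ by their integer coordinates. The trace $\operatorname{Tr}$ and multiplication by a fixed element are then linear maps.

A *point* is a pair $u=(h,z)\in\mathbb Z\times\mathbb Z[\beta]$. It is *exact* if $h\ge0$ and $z=\beta^h$. Put $u_0=(0,1)$ and $u^+=(h+1,\beta z)$. A *pair invariant* is a constraint $V$ such that
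$$V(u_0,u_0),\qquad V(u,u)\to V(u^+,u^+),\qquad V(u,u')\to V(u,u'^+).$$
A list $u_1,\dots,u_k$ is a *$V$-chain* if $V(u_i,u_j)$ holds for all $i\le j$. A $V$-chain remains one if its last point is repeated or replaced by its successor.

Exactness is not expressible by a constraint. However, each of its linear consequences already follows from some pair invariant.

**Lemma 2.** *If a constraint $\varphi(u_1,\dots,u_k)$ is false on all tuples of exact points, then it is false on all $V$-chains, for some pair invariant $V$.*

### 4.2 Choosing the Paces

A component of rate $a$ grows like $\beta^{at/q}$. If we run it at a pace inversely proportional to $a$, then after each round all components are described by the same power of $\beta$. Lemma 2 relates the powers at which the different copies exit.

**Theorem 5 (Completeness).** *Let $L$ be a Perron loop with set of rates $\mathcal A$, where we take $\mathcal A=\{1\}$ if there are no proper roots. Put $\Lambda=\operatorname{lcm}\mathcal A$ and $J=\{\Lambda/a\mid a\in\mathcal A\}$. Then every valid relational goal is LA-solvable after $\mathrm{LIN}_J$. If $L$ is uniform, then $J=\{1\}$.*

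Both linearization and the use of several paces are needed.

**Theorem 6.** *Let $L$ be a Perron loop.*

1. *All valid relational goals are LA-solvable without transformation iff $L$ has no proper roots.*
2. *If $L$ is not uniform, then some valid relational goal is not LA-solvable after* LIN.

## 5 Applying the Criterion

Table 1 classifies the usual loops for some familiar sequences.

| The loop computes | $m$ | Outcome |
|---|---|---|
| $p+n$ | $(z-1)^2$ | complete without transformation |
| Fibonacci, Lucas | $z^2-z-1$ | LIN is complete |
| Padovan, Perrin | $z^3-z-1$ | LIN is complete |
| Hanoi, $2^n-1$ | $(z-1)(z-2)$ | LIN is complete |
| $(2^n,4^n)$ | $(z-2)(z-4)$ | $\mathrm{LIN}_{\{1,2\}}$ is complete, LIN is not |
| $(2^n,3^n)$ | $(z-2)(z-3)$ | incomplete (Theorem 4) |
| $(2+i)^n\in\mathbb Z[i]$ | $z^2-4z+5$ | incomplete (Theorem 4) |
| $(2^n,n2^n)$ | $(z-2)^2$ | incomplete (Theorem 4) |
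| $1+2+\dots+n$ | $(z-1)^3$ | incomplete (Theorem 2) |

*Table 1. "Incomplete" means that some valid goal has no transformational proof.*

The criterion is decidable. Condition (a) says that the nonzero roots of the minimal polynomial of each column of $B$ are simple roots of unity. Condition (b) is checked by factoring. For (c), pass to the power of $A$ computed in the proof of Theorem 4. Each irreducible factor with proper roots must then have a Perron root, and these roots must be pairwise multiplicatively dependent, which is decidable (Masser 1988). Uniformity means that they are equal.

Theorem 5 applies to the functional Horn specifications for which linearization was designed. Suppose that a function $f$ is defined by CHC's without auxiliary predicates, possibly with nonlinear or nested recursion. Suppose also that its domain is the precondition, a constraint implying $n\ge0$. De Angelis et al. (2015) generate goals stating that $r$, restricted to the precondition, obeys the clauses of $f$. These are relational goals.

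**Corollary 1.** *A uniform Perron loop satisfies such a specification iff each of these goals is LA-solvable after* LIN.

*Proof.* If the loop computes $f$, the goals are valid, and Theorem 5 applies. Conversely, solvable goals are valid. The loop always terminates, so induction on derivations shows that every true atom of $f$ is also true of $r$. □

## 6 Conclusions and Related Work

For counting loops, we have determined when satisfiability implies *LA*-solvability before and after transformation. Whenever unfold/fold reasoning is complete for such a loop, a fixed choice of paces is complete as well.

The incompleteness of *LA*-solving and its first remedy are due to De Angelis et al. (2015). More flexible ways of aligning computations include predicate pairing (De Angelis et al. 2018), synchronization (Mordvinov and Fedyukovich 2017) and property directed self composition (Shemer et al. 2019). Alignment completeness (Nagasamudram and Naumann 2021) concerns whether a logic can reproduce a given annotated alignment. Our question is whether an *LA* annotation exists at all.

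Completeness of Presburger invariants is known for vector addition systems (Leroux 2011), and for separating the orbit of a deterministic integer linear system from one point (Lefaucheux et al. 2021). Fijalkow et al. (2019) decide the existence of closed semilinear invariants for simple linear loops. These results concern single runs. Point 1 of Theorem 1 is close to classical results on acceleration (Boigelot 1998), and we include it for comparison. To our knowledge, Points 2 and 3 are new.

Decidability of Presburger arithmetic with a sparse sequence, such as the Fibonacci numbers, goes back to Semënov (1979, 1983); see also Point (2000) and Karimov et al. (2026). Lemma 2 uses Semënov's elimination of the largest power, together with invariant polyhedral cones as in Lind (1984). What it adds is that every fact needed by the elimination is an inductive *LA* property of two points. Theorem 2 adapts a device of Denef (1979) and Pheidas (1987).

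Nonstandard models have been used to show unprovability by weak forms of induction since Shepherdson (1964), and recently by Hetzl and Vierling (2022). Theorem 4 uses them in cases such as $(2^n,3^n)$, where Karimov et al. (2025) leave the decidability of the goals open.

Our results have two limits. First, no decidable criterion extends to bodies with conditionals. Such a body can simulate a counter machine while maintaining $t^2$, and freeze when the machine halts. If it halts, there are finitely many states and all valid goals are solvable. Otherwise, the proof of Theorem 2 applies. Second, transformational proofs cannot insert calls to new total predicates, or use lemmas whose conclusion is an atom. It remains to be seen which such extensions prove the goals of Theorem 4.

## Appendix

By Kronecker's theorem, every proper root has a conjugate of modulus greater than 1. We also use three results of Diophantine analysis.

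- **(D1)** Let $\Gamma\subset\mathbb C^\times$ be a finitely generated group and $c_1,\dots,c_n\in\mathbb C^\times$. Up to a common factor, the equation $\sum c_iy_i=0$ has finitely many solutions in $\Gamma^n$ with no vanishing nonempty proper subsum (Evertse et al. 2002).
- **(D2)** Let $\lambda$ be an algebraic integer whose conjugates have maximal modulus $\rho>1$, and suppose that no quotient of distinct conjugates is a root of unity. Then $|\operatorname{Tr}\lambda^n|\ge\rho^{n/2}$ for all large $n$ (Evertse 1984; van der Poorten and Schlickewei 1991).
- **(D3)** For real algebraic $\rho,\alpha>1$ and $\mu\in\mathbb N$ there is $C$ such that, for $n\ge2$ and $0\le h\le n$, the number $|n^\mu\rho^n\alpha^{-h}-1|$ is zero or at least $\exp(-C\log^2n)$ (Baker's theorem, in the form of Matveev 2000).

**Lemma 3.** *If $\lambda\ne0$ is a root of $m$ of multiplicity greater than $i$, then some $\mathbb Q$-linear map $\mathbb Q^d\to\mathbb Q(\lambda)$ sends $x_t$ to $t^i\lambda^t$ for all $t$.*

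*Proof.* The vectors $x_t$ with $t<\deg m$ are linearly independent, so their images can be prescribed. Both sequences satisfy the recurrence given by $m$. □

### Proof of Theorem 2

Call a relation *expressible* if it is a projection of a conjunction of constraints and $r$ atoms. By Matiyasevich (1970), it suffices to express multiplication on $\mathbb N$.

If a $q$-th root of unity has multiplicity at least 3, Lemma 3 sends $x_{qs}$ to $q^2s^2$. Squares are then expressible, and hence so are products.

If (a) fails, some column $b'$ of $B$ has an infinite orbit. Subtracting two runs expresses $(t,p)\mapsto pA^tb'$ for $p\in\mathbb Z$. The minimal polynomial of $b'$ has a multiple root of unity or a proper root. In the first case, Lemma 3 applied to $b'$ expresses $(s,p)\mapsto qsp$ for some $q\ge1$.

In the second case, take a proper root $\lambda$ with $|\lambda|>1$, of degree $D$. Lemma 3 and linearity express $(t,w)\mapsto\lambda^tw$ for $w\in\mathbb Z[\lambda]$. Choose a prime $C$ that does not divide the norm of $\lambda$, and put $\xi_j=\lambda^j-C$. For $j$ beyond some $j_0$, all conjugates of $\xi_j$ have modulus at least 1, and its norm has absolute value at least $|\lambda|^j-C>j^{2D}$.

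We claim that natural numbers $u,v,y$ satisfy $y=uv$ iff there are $j>j_0+u+v+y$, $t\ge1$, $s\ge0$ and $w,w'\in\mathbb Z[\lambda]$ with
$$(\lambda^t-1)w=\lambda^s-1,\qquad(\lambda^t-1)w'=(\lambda^s-1)v,\qquad \xi_j\mid w-u,\qquad \xi_j\mid w'-y.$$
All these conditions are expressible.

If they hold, then $w'=vw$, so $\xi_j$ divides $y-uv$. Since $|y-uv|\le j^2$, taking norms gives $y=uv$.

Conversely, the ideal $(\lambda,\xi_j)$ contains $C$ and the norm of $\lambda$. So $\lambda$ is a unit of the finite ring $\mathbb Z[\lambda]/(\xi_j)$. Take $t\ge1$ with $\lambda^t\equiv1$, and put $s=tu$, $w=\sum_{i<u}\lambda^{ti}$ and $w'=vw$. □

### Proof of Lemma 1

Enumerate the tests. For each $\nu$, apply the hypothesis to the first $\nu$ tests and $M=\nu!$, and take the ultraproduct. This gives an interval $T$ and internal runs $X^1,X^2,\dots$ on $T$. They violate $G$ at the same tuple and are congruent modulo every standard integer.

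A tuple $\bar t\in T^k$ comes within $W$ of at most $k$ fault positions. By (F2) and quantifier elimination, each constraint $\varphi(\bar t,X^j_{\bar t})$ has the same truth value for all the remaining $j$.

Let $\mathbb G$ be a nonprincipal ultrapower of ${}^*\mathbb Z$ over the index $j$, and let $X_t$ be the class of $(X^j_t)_j$. For each $t$, the equation $X^j_{t+1}=AX^j_t$ fails for at most one $j$, so it holds in $\mathbb G$. Also $X_0=b$, and $X$ violates $G$. Finally, $\varphi(\bar t,X_{\bar t})$ holds iff $\varphi(\bar t,X^j_{\bar t})$ holds for a majority of $j=1,\dots,2k+1$. This is an internal condition on $\bar t$. □

### Sums of Powers of a Perron Number

Fix a Perron number $\beta$ and $K=\mathbb Q(\beta)$. A *term* is an expression $Q(h)\beta^h$, with $h\in\mathbb N$ and $Q\in K[z]$ nonzero. Its *lead* is $\operatorname{lc}(Q)\beta^h$, where lc denotes the leading coefficient. A list of terms is *separated* if any two leads differ in absolute value by a factor of at least 3. In a separated list no nonempty sum of leads vanishes.

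Consider at most $k$ terms with polynomials from a fixed finite set. If two of them violate separation, their exponents $h,h'$ differ by a bounded amount. We *merge* them into the term with exponent $h$ and polynomial $Q(z)+\beta^{h'-h}Q'(z+h'-h)$, and discard it if this polynomial is zero. After fewer than $k$ merges the list is separated and has the same sum. The final polynomials belong to a finite set, and the exponents in any merged group, discarded or not, differ by at most some $W_0\ge1$. This set and $W_0$ depend only on $k$ and the initial set.

From now on, asymptotic notation refers to a sequence of instances whose index is suppressed. A sequence of reals $H\to\infty$ is *generic* if $H=(\kappa+o(1))\beta^\iota$ for integers $\iota$ and a fixed transcendental $\kappa>0$.

**Lemma 4 (No Cancellation).** *Let $H$ be generic and $\log_\beta R=H+O(\log H)$. Let $Q_j(h_j)\beta^{h_j}$, for $j\le k$, be separated terms, with $Q_j$ fixed of degree $i_j$ and $h_j=O(H)$. Let $\delta_j=o(H^{i_j})$ be integers, and put*
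$$S=\sum_j\operatorname{Tr}\big((Q_j(h_j)+\operatorname{lc}(Q_j)\delta_j)\beta^{h_j}\big),\qquad y_j=\operatorname{lc}(Q_j)H^{i_j}\beta^{h_j}.$$
*If $S=O(R)$, then along a subsequence, with $I=\{j\mid h_j=H+O(\log H)\}$, we have $y_j=O(R)$ for all $j\in I$, and $S=\sum_{j\in I}y_j+o(R)$.*

*Proof.* Pass to a subsequence on which every difference among $H,h_1,\dots,h_k$, divided by $\log H$, is bounded or tends to $\pm\infty$. This divides the indices into ordered *bands*, one of which, possibly empty, is $I$. The bands below $I$ contribute $o(R)$.

A band above $I$, with least exponent $h$, contributes $\operatorname{Tr}(\eta\beta^h)$. Here $\eta\in K$ has a bounded denominator, and its conjugates are at most $H^{O(1)}$ in modulus. We may assume that $\eta$ is always zero or never zero. In the second case, taking its norm gives $|\eta|\ge H^{-O(1)}$. As $\beta$ is a Perron number and $h\ge H$, the contribution is $(1+o(1))\eta\beta^h$. The highest band with $\eta\neq0$ would dominate both $R$ and all the lower bands. Hence every band above $I$ contributes zero.

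For $j\in I$, the $j$-th summand is $(1+o(1))y_j$, and
$$y_j=(1+o(1))\,\kappa^{i_j}\operatorname{lc}(Q_j)\,\beta^{h_j+i_j\iota}.$$
If $I\ne\emptyset$, let $n=\max_{j\in I}(h_j+i_j\iota)$. We may assume that each $n-h_j-i_j\iota$ is constant or tends to infinity. Then the sum over $I$, divided by $\beta^n$, converges to a polynomial in $\kappa$ over $K$. Each coefficient is, up to a power of $\beta$, a sum of leads, and at least one of these sums is nonempty. By separation and transcendence, the limit is nonzero. Hence $\beta^n=O(R)$, and both claims follow. □

### Proof of Theorem 4

We may replace $A$ by a power $A^q$. The roots of $m$ are then raised to the power $q$, and multiple proper roots stay multiple. A valid goal for $A^q$ becomes one for $A$ when its iteration counts are multiplied by $q$. A phantom run $X'$ for $A^q$ gives one for $A$ by $X_{qs+i}=A^iX'_s$, for $0\le i<q$. All the goals below require $P_i=0$.

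Write
$$x_t=\sum_{\lambda\text{ proper}}F_\lambda(t)\lambda^t+O(t^d+1).$$
Here $F_\lambda$ is a vector polynomial over $\mathbb Q(\lambda)$, compatible with conjugation, whose degree is one less than the multiplicity of $\lambda$. Its leading coefficient $v_\lambda$ is an eigenvector of $A$. Therefore
$$e_t=\delta\operatorname{Tr}(\lambda^{t-g_0}v_\lambda)\tag{1}$$
is an error with entries divisible by $M$, whenever $\delta$ is a multiple of a suitable integer $M'$.

Lemma 3 provides rational linear forms $\ell$ with $\ell(x_t)=t^i\operatorname{Tr}\lambda^t$, for $i\le\deg F_\lambda$. By uniqueness of the expansion, $\ell(v_\lambda)=1$ if $i=\deg F_\lambda$, and $\ell(v_\lambda)=0$ otherwise.

For two fault positions $g<g'$, call a position $t$ *middle* if $g<t\le g'$. The runs $X^g$ and $X^{g'}$ differ only at middle positions.

#### Part I: condition (c) fails

*Normalization.* Let $q$ be twice the least common multiple of the orders of the roots of unity that are quotients of nonzero roots of $m$. After passing to $A^q$, no quotient of distinct nonzero roots is a root of unity, and no root is negative. Condition (c) still fails.

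Suppose that some root $\alpha$ of maximal modulus is a Perron number. The Perron roots multiplicatively dependent on $\alpha$ lie in $\mathbb Q(\alpha)$ and generate a cyclic group. Its generator $\beta>1$ lies in $\mathbb Q(\alpha)$ and has $\alpha$ as a power, so it is a Perron number. Let $\mathcal B$ consist of these roots and their conjugates. If there is no such $\alpha$, put $\mathcal B=\emptyset$ and $\beta=2$.

Since (c) fails, the set $\mathcal C$ of the other proper roots is nonempty. Let $\rho>1$ be the largest modulus in $\mathcal C$, and $\mu+1$ the largest multiplicity of a root in $\mathcal C$ of that modulus. Let $\mathcal D\subseteq\mathcal C$ consist of the roots attaining both, and fix $\lambda\in\mathcal D$. There are two cases.

*Case 1: $\lambda$ has $k\ge2$ conjugates of modulus $\rho$.* None of them is real, by the following argument of Boyd (1994). Otherwise $\rho$ is one of them, and their product is $\rho^k$. Take an automorphism $\sigma$ that sends $\rho$ to another of them. The equations $\lambda'\overline{\lambda'}=\rho^2$ and the maximality of $\rho$ show that $\sigma$ permutes all $k$ of them. So $\sigma(\rho)^k=\rho^k$, contrary to the normalization. We put
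$$U(n,h)=n^\mu\operatorname{Tr}\lambda^n.$$

*Case 2: otherwise.* Then $\lambda=\rho$ is a Perron number. It does not have maximal modulus among the roots of $m$, since $\lambda\notin\mathcal B$. So $\mathcal B\ne\emptyset$, $\alpha>\rho$, and $\alpha,\rho$ are multiplicatively independent. We put
$$U(n,h)=n^\mu\operatorname{Tr}\lambda^n-\operatorname{Tr}\alpha^h.$$

In both cases, no positive power of $\lambda$ is a power of $\beta$.

*The goal.* By Lemma 3, $U(n,h)=\ell(x_n)-\ell'(x_h)$, with $\ell(v_\lambda)=1$. Let $G$ have two atoms and the constraint
$$N_1\ge n_0,\qquad N_2\le N_1,\qquad|\ell(Y_1)-\ell'(Y_2)|\le N_1.$$
This goal is valid for large $n_0$. In Case 1 this follows from (D2). In Case 2, infinitely many violations would have $h\asymp n$ and would make $|n^\mu\rho^n\alpha^{-h}-1|$ exponentially small in $n$. By (D3), it would eventually be zero. But multiplicative independence makes the logarithmic height of $\rho^n\alpha^{-h}$ at least a constant times $n$, whereas the height of $n^{-\mu}$ is $\mu\log n$.

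*The length of the run.* Put $R=N^\mu\rho^N$ and $H=\log_\beta R$. For each $\varepsilon>0$, the integers $N$ such that $|U(N,h)|\le\varepsilon R$ for some $h$ occur with bounded gaps, as we now check.

In Case 2, $N\log\rho$ modulo $\log\alpha$ is an irrational rotation, and the increments of $\mu\log N$ tend to zero.

In Case 1, consider the compact group generated by the tuple $(\lambda'/\rho)$, where $\lambda'$ ranges over the conjugates of $\lambda$ of modulus $\rho$. No $\lambda'/\rho$ is a root of unity, so each coordinate is a nontrivial character on the identity component. The sum of the coordinates is real and has mean zero on that connected group. So it vanishes at some point, and the orbit visits every neighbourhood of this point with bounded gaps.

As $H$ increases by $O(1)$ with each increment of $N$, we can therefore fix a sequence $N\to\infty$ along which $H$ is generic and $U(N,h)=o(R)$. Here $h=0$ in Case 1, and $h\sim N\log\rho/\log\alpha$ in Case 2, so $N-h\to\infty$. We may also assume that the following limits exist:
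$$w_{\lambda'}=\lim(\lambda'/\rho)^N\quad(\lambda'\in\mathcal D),\qquad \kappa'=\lim\beta^{\lfloor H\rfloor}/R.$$

*Tests with small values.* Now let $\Phi$ and $M$ be given. Suppose that along a subsequence a test in $\Phi$ has value $o(R)$ on the true run, at positions $t_i\le N$. We may assume that each $s_i=N-t_i$ is constant or tends to infinity.

The roots in $\mathcal C$ contribute $O(R)$. Divided by $R$, their contribution converges to the first sum in (2) below. So the roots in $\mathcal B$ contribute $O(R)$ as well. Their contribution is the trace of a sum of boundedly many terms, with exponents $O(H)$ and polynomials from a finite set. Merge these terms and apply Lemma 4 with all $\delta_j=0$. Along a further subsequence, each $y_j/R$ with $j\in I$ tends to zero or to $\operatorname{lc}(Q_j)\kappa^{i_j}\kappa'\beta^{n_j}$, for an integer $n_j$. In the limit,
$$\sum_{i:\ s_i\text{ constant}}\ \sum_{\lambda'\in\mathcal D}f_i(v_{\lambda'})\,w_{\lambda'}\,\lambda'^{-s_i}\ +\ \sum_jc_j\beta^{n_j}=0.\tag2$$

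The number of summands is bounded, and their coefficients lie in a finite set that depends only on $\Phi$. Drop the zero summands and split (2) into minimal vanishing subsums. By (D1), the quotient of any two powers in the same subsum lies in a finite set $\Omega$ that depends only on $\Phi$.

There is $W\ge1$ such that, for all $s>W$:

- (i) $\lambda^{-s}/\beta^n\notin\Omega$ for every integer $n$;
- (ii) if $\lambda'\in\mathcal D$ and $\lambda^{-s}/\lambda'^{-s'}\in\Omega$, then $\lambda'=\lambda$ and $|s-s'|\le W$.

Indeed, in (i) each element of $\Omega$ arises for at most one $s$. In (ii), comparing moduli bounds $|s-s'|$. Then $(\lambda'/\lambda)^s$ lies in a finite set, which bounds $s$ unless $\lambda'=\lambda$.

*The faults.* Put $g_j=N-3jW$ for $1\le j\le M$. Choose $D>3MW$ with $\operatorname{Tr}\lambda^D\ne0$, and put $g_0=N-D$. In (1), let $\delta$ be a multiple of $M'$ nearest to $-U(N,h)/\operatorname{Tr}\lambda^D$. Then $e_t=o(R)$ on $[g_0,N]$. For large $N$ we have $h<g_0$, so every faulty run satisfies
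$$\ell(X_N)-\ell'(X_h)=U(N,h)+\delta\operatorname{Tr}\lambda^D=O(1).$$
This gives (F1).

Suppose that (F2) fails for infinitely many $N$. We may fix the test and the indices of the two faults. The two values of the test have different signs, and both are within $o(R)$ of its true value. So the true value is $o(R)$, and (2) holds.

A middle position has $s_i>W$, and any position of the tuple within $W$ of it is also middle. By (i) and (ii), a minimal subsum that contains a summand with base $\lambda$ and a middle position contains only such summands. Hence
$$\sum_{t_i\text{ middle}}f_i(v_\lambda)\lambda^{-s_i}=0.$$
The difference between the two values of the test is obtained from this sum by multiplying by $\delta\lambda^D$ and taking the trace. So the values are equal, a contradiction. Thus Lemma 1 applies.

#### Part II: condition (c) holds and some proper root is multiple

After passing to $A^q$, every proper root is conjugate to a power of $\beta$. Let $\alpha=\beta^a$ be the largest such power that is a multiple root, and let $\mu+1\ge2$ be its multiplicity. Put $u_t=\operatorname{Tr}\alpha^t$, and take forms with $\ell(x_t)=t^\mu u_t$ and $\ell'(x_t)=u_t$.

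*The goal.* Choose a rational $\theta\in(0,1)$ such that the other conjugates of $\alpha$ have modulus less than $\alpha^\theta$. For large $j$, put
$$j'=\lceil\theta j\rceil,\qquad n=u_j-u_{j'},\qquad N=n+\mu j.\tag3$$
Then $n=\alpha^j-(1+o(1))\alpha^{j'}$. So $n\sim\alpha^j$ and $n\le\alpha^j-1$, whence $n^\mu\le\alpha^{\mu j}(1-\alpha^{-j})$. The ratios $u_n/\alpha^n$ and $u_N/\alpha^N$ tend to 1 exponentially fast in $n$. Therefore $n^\mu u_n<u_N$ for all $j$ beyond some $j_0$.

Let $G$ have four atoms, with iteration counts $j,j',n,N$. Its constraint states $j>j_0$, the equations (3), and $n^\mu u_n\ge u_N$, all expressed through $\ell$ and $\ell'$. This goal is valid.

*The faults.* Given $\Phi$ and $M$, let $j\to\infty$. Use (1) with $\lambda=\alpha$ and $g_0=0$, and let $\delta$ be the least multiple of $M'$ with $n^\mu+\delta\ge\alpha^{\mu j}(1+1/j)$. Then $1\le\delta=o(n^\mu)$.

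In the true value of a test in $\Phi$, the roots of rate at least $a$ contribute the trace of a sum of boundedly many terms, with polynomials from a finite set. Let $W$ be the merging bound $W_0$ for these sums. Choose a transcendental $\kappa_0$ with $1-1/a<\kappa_0<1$, and put
$$g_l=\lfloor\kappa_0N\rfloor+3lW\quad(1\le l\le M),\qquad H=a\lfloor\kappa_0N\rfloor,\qquad R=\delta\beta^H.$$
The sequence $H=(a\kappa_0+o(1))\beta^{aj}$ is generic.

For large $j$, all the faults precede $n$. The error leaves $\ell'$ unchanged, and it changes the value of $\ell$ at $n$ to $(n^\mu+\delta)u_n>u_N$. This gives (F1).

Suppose that (F2) fails for infinitely many $j$, at faults $g<g'$. The two values of the test differ by
$$\delta\operatorname{Tr}\Big(\sum_{t_i\text{ middle}}f_i(v_\alpha)\alpha^{t_i}\Big),\tag4$$
which is nonzero and $O(R)$. As their signs differ, the value on $X^{g'}$ is $O(R)$. The roots of rate less than $a$, the roots that are not proper, and $f_0$ contribute at most $N^{O(1)}\beta^{(a-1)N}=o(R)$.

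Consider the remaining terms. Those of rate greater than $a$ have constant polynomials. Those of rate $a$ have exponent $h=at_i$ and degree at most $\mu$, and their coefficient of $h^\mu$ is $f_i(v_\alpha)/a^\mu$. At positions beyond $g'$, the error adds $a^\mu\delta$ times this coefficient to the value of the polynomial.

Merge the terms of the true run. By the choice of $W$, the positions of the rate $a$ terms in one group are all at most $g$, or all middle, or all beyond $g'$. The quantity "coefficient of $h^\mu$ times $\beta^h$" is additive under merging. Hence the value on $X^{g'}$ is, up to $o(R)$, a sum as in Lemma 4, in which each perturbation is $0$ or $a^\mu\delta$, and the latter occurs only in degree $\mu$.

Since (4) is nonzero, some middle group has degree $\mu$. Its exponent is $H+O(1)$. After passing to a subsequence that fixes the polynomials, Lemma 4 gives $H^\mu\beta^H=O(\delta\beta^H)$. This contradicts $\delta=o(H^\mu)$. So (F2) holds for large $j$, and Lemma 1 applies. □

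### Proof of Lemma 2

Pair invariants are closed under conjunction. If the lemma fails, compactness gives an elementary extension of $\mathbb Z$ and a tuple in it that satisfies $\varphi$ and is a $V$-chain for every pair invariant $V$. Call a tuple with the latter property *plausible*. It suffices to show that every constraint satisfied by a plausible tuple is satisfied by an exact tuple in $\mathbb Z$.

*Some invariants.* If a constraint $U$ holds at $u_0$ and is preserved by successor, then $U(u)\wedge U(u')$ is a pair invariant. We use this for (I1), (I2), (I4) and (I5). For all standard $j,M\ge1$, the following are invariants:

- (I1) $h\ge0$, and $h\le j\to z=\beta^h$.
- (I2) $h\ge0$, and $z\equiv\beta^h\pmod M$. This is a constraint, because $\beta^h$ is eventually periodic modulo $M$.
- (I3) $h\le h'$, and $h'-h\le j\to z'=\beta^{h'-h}z$.

For $\varepsilon>0$, let $C_\varepsilon\subset K\otimes\mathbb R$ be the cone defined by $\sigma_1(z)\ge0$ and $|\sigma(z)|\le\varepsilon\sigma_1(z)$, where $\sigma_1$ is the given real embedding and $\sigma$ ranges over the others. For some $\theta\in(0,1)$ we have $\beta C_\varepsilon\subseteq C_{\theta\varepsilon}$. Choose a rational polyhedral cone $D_\varepsilon$ with $C_{\theta\varepsilon}\subseteq D_\varepsilon\subseteq C_\varepsilon$. Then $\beta D_\varepsilon\subseteq D_\varepsilon$, and $\beta^h\in D_\varepsilon$ for all $h$ from some $h_\varepsilon$ on. Conjoined with (I1) for $j=h_\varepsilon$, the following is an invariant:

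- (I4) $h\ge h_\varepsilon\to z\in D_\varepsilon\setminus\{0\}$.

Fix a rational $\rho\in(1,\beta)$. Fix $\varepsilon_0$ so that $\operatorname{Tr}(\beta z)\ge\rho\operatorname{Tr}z>0$ on $C_{\varepsilon_0}\setminus\{0\}$. On this cone the coordinates of $z$ are $O(\operatorname{Tr}z)$. Conjoined with (I4) for $\varepsilon_0$ and with suitable instances of (I1) and (I3), the following are invariants:

- (I5) $h\ge n_j\to\operatorname{Tr}z\ge jh$, where $n_j\ge h_{\varepsilon_0}$ satisfies $\operatorname{Tr}\beta^{n_j}\ge jn_j$ and $\rho n_j\ge n_j+1$.
- (I6) $h\ge h_{\varepsilon_0}\wedge h'-h\ge j\to\operatorname{Tr}z'\ge\rho^j\operatorname{Tr}z$.

In both cases the inequality holds at the threshold by (I1) or (I3), and afterwards each step multiplies the trace by at least $\rho$.

*Elimination.* We use induction on $k$, the case $k=0$ being elementary equivalence. Let $u_i=(h_i,z_i)$ be a plausible tuple satisfying $\varphi$. Then $h_1\le\dots\le h_k$. If $h_k$ is standard, the tuple is exact by (I1).

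Otherwise, let $l$ be least such that $h_k-h_l$ is standard. Put $(h,z)=u_l$ and $\bar u=(u_1,\dots,u_{l-1})$. By (I3), for $i\ge l$ we have $u_i=(h+s_i,\beta^{s_i}z)$ with $s_i$ standard. Substitute these expressions in $\varphi$. By quantifier elimination, the result is implied by a conjunction, true of our tuple, of residue conditions modulo some $M$ and inequalities
$$\operatorname{Tr}(\gamma z)+f(h,\bar u)>0,\qquad\gamma\in K,\quad f\text{ affine}.$$

By (I1) and (I4)–(I6), $\operatorname{Tr}z$ exceeds every standard multiple of $h$ and of the coordinates of $\bar u$. If $\gamma\ne0$, then (I4) for small $\varepsilon$ shows that $\operatorname{Tr}(\gamma z)$ has the sign of $\gamma$ and is, in absolute value, at least a fixed positive fraction of $\operatorname{Tr}z$. So each of our inequalities has $\gamma\ge0$.

There is a standard $n$ with the following property. For exact points in $\mathbb Z$, all the inequalities with $\gamma>0$ hold as soon as $h\ge n$ and $h\ge h_i+n$ for all $i<l$. Take $n$ also beyond the preperiod of $\beta^h$ modulo $M$.

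Let $\psi(h,\bar u)$ consist of these lower bounds on $h$, the inequalities with $\gamma=0$, and the residues of $h$ and $\bar u$ modulo a common multiple of $M$ and the period. The plausible tuple $\bar u$ satisfies $\exists h\,\psi$. By induction, so does an exact tuple in $\mathbb Z$. Take a corresponding $h$ and put $z=\beta^h$. By (I2), $z$ has the required residues, and all the inequalities hold. This yields an exact tuple satisfying $\varphi$. □

### Proof of Theorem 5

*Representing states.* For $a\in\mathcal A$, let $\pi_a$ be the spectral projection of $A$ for the proper roots of rate $a$. It is rational and commutes with $A$. If there are no proper roots, take $\pi_1=0$, $q=1$ and $\beta=2$. Let $\pi_0$ be the identity minus $\sum_a\pi_a$.

By (a), $\pi_aB=0$. By (a) and (b), the function $\hat x(t,p)=\pi_0x_t(p)$ is, for large $t$, affine on each residue class of $t$ modulo a fixed period. So it is defined by a constraint.

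The proper roots are simple, so the minimal polynomial of $\beta^a$, evaluated at $A^q$, annihilates $\pi_ab$. As $K=\mathbb Q(\beta^a)$, there is a linear map $M_a:K\to\mathbb Q^d$ with
$$M_a(1)=\pi_ab,\qquad M_a(\beta^az)=A^qM_a(z).$$
For $t\ge0$, let $\mathit{Rep}_a(t,p,X,(h,z))$ be the constraint
$$\pi_0X=\hat x(t,p)\ \wedge\bigvee_{0\le o\le q\Lambda}\exists s\,\big(t=qs+o\ \wedge\ h=as\ \wedge\ \pi_aX=A^oM_a(z)\big).$$
If $(h,z)$ is exact, it implies that $X$ and $x_t(p)$ have the same images under $\pi_0$ and $\pi_a$.

Let $G$ be valid. Write $(i,a)$ for the copy of its $i$-th atom that has pace $\Lambda/a$. The constraint
$$\varphi\big((u_{i,a})_{i,a}\big):\quad\exists\bar N,\bar P,\bar Y\,\Big(c\wedge\bigwedge_{i,a}\big(N_i\ge0\wedge\mathit{Rep}_a(N_i,P_i,Y_i,u_{i,a})\big)\Big)$$
is false on exact points, because there it forces $Y_i=x_{N_i}(P_i)$. Apply Lemma 2 to the disjunction of $\varphi$ over all orderings of its arguments, and let $V$ be the resulting pair invariant.

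*The solution.* For each set $I$ of copies, including the empty set, define a constraint $\mathit{Reach}_I$ on the arguments of $\mathit{new}_I$. It states that there exist a round number $\tau\ge0$, values $N_i\ge0,P_i,Y_i$ satisfying $c$, a point $u=(\Lambda\lfloor\tau/q\rfloor,z)$, and points $u_{i,a}$ for $(i,a)\notin I$, such that:

1. each copy $(i,a)\in I$ has arguments $(N_i-t,X,Y_i)$, where $t=\tau\Lambda/a\le N_i$ and $\mathit{Rep}_a(t,P_i,X,u)$;
2. $\mathit{Rep}_a(N_i,P_i,Y_i,u_{i,a})$ holds for each $(i,a)\notin I$;
3. the points $u_{i,a}$, in some order and followed by $u$, form a $V$-chain.

Whenever the constraint of the folded goal holds, its atom satisfies *Reach*, with $\tau=0$ and $u=u_0$.

A round leading from $I$ to $I'$ takes $\mathit{Reach}_I$ to $\mathit{Reach}_{I'}$. Indeed, in condition 1 the offset is $o=(\tau\bmod q)\Lambda/a$. Each use of E3 increases $t$ and $o$ by one, and $o$ stays at most $q\Lambda/a$ during the round. So $\mathit{Rep}_a$ continues to hold with the same $u$. If a copy exits, then $t=N_i$ and $X=Y_i$, and we put $u_{i,a}=u$. If $q$ divides $\tau+1$, every surviving copy ends the round with $o=q\Lambda/a$. We then replace $u$ by its $\Lambda$-th successor, using
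$$A^{q\Lambda/a}M_a(z)=M_a(\beta^\Lambda z).$$
These operations preserve condition 3.

Finally, $\mathit{Reach}_\emptyset$ is false by the choice of $V$. So we obtain an *LA*-solution by interpreting $\mathit{new}_I$ as $\neg\mathit{Reach}_I$, and $r$ and *loop* as *true*. □

### Proof of Theorem 6

(1) If there are no proper roots, then $x_t(p)=\hat x(t,p)$ is definable. Interpret $r$ exactly, and interpret $\mathit{loop}(N,X,Y)$ as
$$\forall t,p\,\big(N\ge0\wedge t\ge0\wedge X=\hat x(t,p)\to Y=\hat x(t+N,p)\big).$$
This solves every valid goal.

Conversely, consider the valid goal with constraint $N_1=N_2\wedge P_1=P_2\wedge Y_1\ne Y_2$. A solution interprets $r$ by a functional relation that contains the true one, and so it defines $n\mapsto x_n$. Functions defined by constraints are piecewise affine, with finitely many pieces. So $x_n=O(n)$, which excludes proper roots.

(2) Let $a<a'$ be rates. By Lemma 3, there are forms with $\ell(x_{qs})=\operatorname{Tr}\beta^{as}$ and $\ell'(x_{qs})=\operatorname{Tr}\beta^{a's}$. The goal with two atoms and constraint
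$$\exists S\,(N_1=qa'S\wedge N_2=qaS),\qquad P_1=P_2=0,\qquad\ell(Y_1)\ne\ell'(Y_2)$$
is valid. Suppose that $\Sigma$ is a solution after LIN.

For $qaS<t\le qa'S$, consider the atom $\mathit{new}_{\{1\}}(qa'S-t,x_t,Y)$, in which only the first copy survives. If $\ell(Y)\ne\operatorname{Tr}\beta^{aa'S}$, it is reached from the goal after $t$ rounds, so $\Sigma$ makes it false. If $Y=x_{qa'S}$, it is in the least model, so $\Sigma$ makes it true. Hence a partial function $F$ defined by a constraint satisfies
$$F(qa'S-t,\,x_t)=\operatorname{Tr}\beta^{aa'S}.$$

Choose positive integers $w,v$ with $aw<v<a'w$ and $a''v\ne aa'w$ for all $a''\in\mathcal A$. This is possible for large $w$. Put $S=ws$ and $t=qvs$. One affine piece of $F$ is used for infinitely many $s$, and for these
$$\operatorname{Tr}\beta^{aa'ws}=\sum_{a''\in\mathcal A}\operatorname{Tr}\big(\gamma_{a''}\beta^{a''vs}\big)+O(s),$$
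with fixed $\gamma_{a''}\in K$. The numbers $aa'w$ and $a''v$ are pairwise distinct, and $\operatorname{Tr}(\gamma\beta^h)\sim\gamma\beta^h$ for $\gamma\ne0$. So the nonzero term with the largest exponent dominates all the others, a contradiction. □
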